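# Equilibria in Convex Recurrent Sets: A Sharp Bound on the Return Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether a recurrent set contains an equilibrium. A compact convex set that is positively invariant always does, by Brouwer's theorem. We ask how long trajectories may stay outside the set before this conclusion fails. We show that every compact convex $\tau$-recurrent set of an $L$-Lipschitz vector field contains an equilibrium whenever $L\tau<\tau_*=4.8323\ldots$, where $\tau_*$ is given by two scalar equations. The constant is optimal in every dimension $d\ge2$, already for balls and smooth vector fields. Below the threshold, the vector field also has the same degree as an inward-pointing one. These results follow from a convex-hull counterpart of Yorke's bound on periods: a non-constant trajectory needs time $\tau_*/L$ to capture its initial point in the convex hull of its later positions. The extremal trajectory is a logarithmic spiral.

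## I. Introduction

Invariant sets are used in nonlinear control both to confine trajectories and to locate equilibria. Shen, Bichuch and Mallada [1] proposed replacing invariance by *$\tau$-recurrence*, which lets trajectories leave a set provided they return within time $\tau$. They learn balls and polytopes with this property from sampled trajectories, around an equilibrium that is given in advance. Recurrent sets are known to confine trajectories [2]. It is natural to ask whether they also locate equilibria. Without a restriction on $\tau$ they do not, since a small ball around a point of a stable limit cycle is recurrent. We determine the restriction that is needed.

*1) Related Work:* Earlier results fall into three groups.

*Recurrent sets:* Recurrence has been used to estimate regions of attraction [1], to certify stability [2], and to reduce data rates in control [3]. The stability results of [1], [2] take the equilibrium as given.

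*Existence of equilibria:* Brouwer-type theorems usually impose conditions on the vector field along the boundary [4], or on the topology of the exit set [5]. Asymptotic fixed point theorems [6] require a whole set to return at a common time. Closest to our question, Richeson and Wiseman [7] show that a compact set met by *every* forward orbit in $\mathbb R^d$ contains an equilibrium. Recurrence constrains only the orbits that start in the set, and their return times may be discontinuous.

*Bounds on periods:* Yorke [8] used Fenchel's theorem to prove that periodic orbits have period at least $2\pi/L$. A proof by Wirtinger's inequality appears in [9], and system-specific bounds in [10]. The rotation of trajectories about a point is estimated in [11]. We borrow both the spherical argument of [8] and the use of a quadratic integral inequality from [9]. Yorke's curvature estimate alone would give our existence theorem with $\pi$ in place of $\tau_*$.

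*2) Contributions:* Define $q_*\in(\pi,3\pi/2)$, $p_*>1$ and $\tau_*$ by
$$\tan q_*=q_*,\qquad (p_*-1)e^{p_*}=\sqrt{1+q_*^2},\qquad \tau_*=\sqrt{p_*^2+q_*^2}.\tag{1}$$
Numerically, $q_*\approx4.49341$, $p_*\approx1.77792$ and $\tau_*\approx4.83236$.

- We show that if $L\tau<\tau_*$, only an equilibrium can lie in the convex hull of its own positions at times in $(0,\tau]$ (Theorem 1).
- We deduce that compact convex $\tau$-recurrent sets then contain an equilibrium, and we compute the degree of the vector field on them (Theorems 2 and 3).
- We construct, for every $L\tau>\tau_*$ and $d\ge2$, a $\tau$-recurrent ball without equilibria (Theorem 4).

*3) Organization:* Section II formulates the problem. Section III proves the convex-hull bound, and Section IV applies it to recurrent sets. Section V gives the examples, and Section VI concludes.

## II. Problem Formulation

We consider the system
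$$\dot x=f(x),\qquad x\in\mathbb R^d,\tag{2}$$
where $f$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$. Its flow is denoted by $\phi(t,x)$.

**Definition 1** ($\tau$-Recurrent Set [1]). A set $\mathcal R$ is $\tau$-recurrent if, for all $x\in\mathcal R$ and $t\ge0$, there is $t'\in(t,t+\tau]$ with $\phi(t',x)\in\mathcal R$.

For compact sets it suffices to check $t=0$ [2, Lemma 1]. In particular, a compact set that is $k$-recurrent in the sense of [1], with sampling period $\tau_s$, is $k\tau_s$-recurrent.

We seek the largest constant such that, when $L\tau$ is below it, every nonempty compact convex $\tau$-recurrent set contains an equilibrium.

**Remark 1.** Convexity cannot be weakened to contractibility. Removing a short open arc from a periodic orbit leaves a contractible set without equilibria, which is $\tau$-recurrent with $\tau$ as small as we please.

We use two classical facts.

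- **(Y)** Non-constant periodic solutions of (2) have period at least $2\pi/L$ [8].
- **(F)** A closed curve of length less than $2\pi$ on the unit sphere lies in an open hemisphere [12]. Hence, if a spherical curve has $0$ in its convex hull, its length plus the angle between its endpoints is at least $2\pi$.

## III. Convex Hulls of Trajectories

We will compare an arbitrary trajectory, at a suitable time, with the logarithmic spiral that is equally far from its starting point.

### A. Logarithmic spirals

For $a\in(0,1)$ let $\lambda=a+ib=e^{i\theta}$ with $b>0$, and write
$$X(t)=\frac{e^{\lambda t}-1}{\lambda}=\xi(t)+ib\,\eta(t).$$
This curve solves the $1$-Lipschitz equation $X'=\lambda X+1$. We have $\eta=1+e^{at}\sin(bt-\theta)/b$, and we set
$$h=1-\frac{e^{-at}\sin(bt+\theta)}{b},\quad H=\int_0^th,\quad \rho=\frac Hh,\quad N=h'+2ah=t-H,\quad W=e^{2at}h.$$
Then $h'=e^{-at}\sin(bt)/b$, $\eta'=e^{2at}h'$, and $h>0$ for $t>0$. Direct substitution gives
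$$\begin{gathered}X=\eta'-\bar\lambda\eta=(h'+\bar\lambda h)X',\qquad hX''-NX'+X=0,\qquad W'=NW/h,\\ W=\eta'^2-\eta\eta''=|X|^2-\eta=\operatorname{Im}(\bar XX')/b,\qquad h'^2-hh''=e^{-2at}\eta.\end{gathered}\tag{3}$$
The angle that $X$ still has to cover to reach the negative real axis is
$$\Psi(a,t)=\pi-\arg X(t)=\pi+\theta-bt-\operatorname{Arg}(1-e^{-\lambda t}).$$

**Lemma 1.**

(i) $\Psi$ is strictly decreasing in $t$, and $\Psi(a,\tau_*)\ge0$, with equality for $a=a_*:=p_*/\tau_*$. Moreover, $\eta>0$ and $\rho'\ge0$ on $(0,\tau_*)$.

(ii) For $t<2\pi$, $\Psi$ is concave in $\log t$ and convex in $\theta$.

*Proof.* (i) By (3), $\partial_t\Psi=-bW/|X|^2<0$. So $\Psi(a,\cdot)$ has a unique zero $t(a)$, which is smooth in $a$. At this zero $X<0$, so $\sin bt<0$, and the formula for $\Psi$ gives $bt\in(\pi,2\pi)$. Hence $t(a)\to\infty$ as $a\to1$. Since $\eta\to1-\cos t$ as $a\to0$, we also have $t(a)\to2\pi$ in that limit.

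By (1), $X(\tau_*)<0$ for $a=a_*$, so $t(a_*)\le\tau_*<2\pi$. Thus $t(a)$ has an interior minimum. There $\partial_\theta\Psi=1-at-\operatorname{Re}(t/X)$ vanishes. With $p+iq=\lambda t$, this gives $X=-t/(p-1)$, that is,
$$e^{p+iq}=-\frac{1+iq}{p-1},\qquad p>1,\quad q\in(\pi,2\pi).$$
These are the equations (1), so the minimum is $\tau_*$ and is attained at $a_*$.

It follows that $\eta>0$ on $(0,\tau_*)$. By (3), $h'/h$ is decreasing there. Hence $Hh'/h\le\int_0^th'=h$, which says that $\rho'\ge0$.

(ii) Put $\zeta=te^{i\theta}$ and $v_n=\zeta^2/(2\pi n)^2$. The product formula for $\sinh$ gives $\pi-\Psi=\operatorname{Im}\big(\zeta/2+\sum_{n\ge1}\log(1+v_n)\big)$. Therefore
$$\partial_\theta^2\Psi=-\partial^2_{\log t}\Psi=\operatorname{Im}\Big(\frac\zeta2+\sum_{n\ge1}\frac{4}{v_n+2+1/v_n}\Big)>0,$$
because $|v_n|<1$ and $\operatorname{Im}v_n>0$. ∎

### B. A comparison inequality

Fix $a\in(0,1)$ and $T\in(0,\tau_*)$. On $(0,T]$ define
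$$c=\rho(T),\qquad B=c+\rho'N,\qquad K=\frac{t\eta'-\eta}{W},\qquad z=-\frac{\eta'}{\eta}.$$
Since $z'=W/\eta^2>0$, we may use $z$ as a parameter.

**Lemma 2.** Let $L\le1$, and let $x$ solve (2) with $x(0)=0$ and $\dot x(0)=\mathbf e$, a unit vector. Put $\psi=x/\eta$ and $E=\int B\,|\psi_z+\mathbf e|^2\,dz$, the integral being over $0<t\le T$. Then, with all functions evaluated at $T$,
$$\eta E\le K\big(|X|^2-|x|^2\big)+2T\big(\langle x,\mathbf e\rangle-\xi\big).\tag{4}$$

*Proof.* Let $\nu=c-\rho$, $n=e^{-2at}\nu$ and $m=\rho/W$. These weights are nonnegative, $n(T)=0$, and $m=O(1/t)$. For scalar $g\in C^{1,1}[0,T]$ with $g(0)=0$, set
$$Q(g)=\int_0^T n\,(g''^2-g'^2)+m\,\big((g'-g'(0))^2-g^2\big)\,dt.$$
We write $Q(\cdot,\cdot)$ for the associated bilinear form. The Lipschitz condition gives $|\ddot x|\le|\dot x|$ a.e. and $|\dot x-\mathbf e|\le|x|$. Hence the coordinates of $x$ satisfy $\sum_iQ(x_i)\le0$.

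*Pairing with the spiral.* Let $\kappa=(tX'-X)/W$, so that $\operatorname{Im}\kappa=bK$. By (3), $tX'-X=HX'+hX''$ and $\rho(X'-1)=HX'+\rho h'X''$. Using $\rho'h=h-\rho h'$ and (3) again,
$$\kappa=m(X'-1)+\rho'e^{-2at}X'',\qquad \kappa'=-mX.\tag{5}$$
Since $(e^{-2at}X'')'=-e^{-2at}X'$, the integrand of $Q(X,g)$ equals $(nX''g'+\kappa g)'-g'(0)\,m(X'-1)$. Thus $Q(X,g)=\kappa(T)g(T)-Ug'(0)$ for a constant $U$. The spiral satisfies $|X''|=|X'|$ and $|X'-1|=|X|$, so $Q(X,\bar X)=0$. This determines $U$:
$$Q(X,g)=\kappa(T)\big(g(T)-\bar X(T)g'(0)\big).\tag{6}$$

*Functions with $g'(0)=0$.* Completing the square and using $N'=1-h$, the integrand of $Q(g)$ equals
$$n\Big(g''-\frac{Ng'-g}{h}\Big)^2+\Big(\frac{\nu(Ng'^2-2gg')}{W}\Big)'+\frac{Bg'^2-2\rho'gg'-(\rho+\nu/h)g^2}{W}.$$
Let $J=(B\eta'-\rho'\eta)/W$. Taking imaginary parts in (3) and (5) gives $J=K+\nu\eta'/W$ and $J'=-(\rho'\eta'+(\rho+\nu/h)\eta)/W$. Under Jacobi's substitution $g=\eta\varphi$, the last fraction therefore becomes $B\eta^2\varphi'^2/W+(J\eta\varphi^2)'$. The boundary terms vanish at $0$, because $g=O(t^2)$ and $g'=O(t)$. Hence
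$$Q(g)\ge\int B\varphi_z^2\,dz+\frac{K(T)\,g(T)^2}{\eta(T)}.\tag{7}$$

*General functions.* Write $g=g_0+s\xi$ with $s=g'(0)$. At $T$ we have $\eta\operatorname{Re}\kappa=K\xi-T$, and (6) gives $Q(\xi,g_0)=g_0\operatorname{Re}\kappa$ and $Q(\xi)=-b^2K\eta$. Applying (7) to $g_0$ yields
$$\eta\,Q(g)\ge\eta\int B\,(g_0/\eta)_z^2\,dz+K(g^2-s^2|X|^2)-2Ts(g-s\xi).$$
Now sum over the coordinates of $x$, noting that $(x-\xi\mathbf e)/\eta=\psi+(z+a)\mathbf e$. ∎

### C. Unrolling a trajectory

We next study a trajectory that would violate the bound we want to prove.

**Assumption 1.** We have $L<1$ and $\tau<\tau_*$. The solution $x$ satisfies $x(0)=0$, $\dot x(0)=\mathbf e$ with $|\mathbf e|=1$, and $0\in\operatorname{conv}x((0,\tau])$.

By (Y), $r=|x|$ is positive on $(0,\tau]$. Let $\gamma=x/r$, with $\gamma(0)=\mathbf e$, and define
$$\Theta(t)=\int_0^t|\gamma'|,\qquad\alpha(t)=\angle(\mathbf e,\gamma(t)),\qquad y=re^{i\Theta}.$$
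Here $\gamma'$ is bounded, since the component of $\dot x$ normal to $\gamma$ is $O(t)$. The function $\Theta-\alpha$ is nonnegative and nondecreasing.

The planar curve $y$ is obtained by unrolling the cone over $x$. It satisfies $y'(0)=1$ and $|y'|=|\dot x|$. With $\omega=\Theta'$, we also have, a.e.,
$$|y''|^2=(r''-r\omega^2)^2+(2r'\omega+r\omega')^2\le|\ddot x|^2\le|y'|^2.\tag{8}$$
Indeed, the two brackets are the components of $\ddot x$ along $\gamma$ and $\gamma'/\omega$, and the second vanishes a.e. where $\omega=0$.

**Lemma 3.** Under Assumption 1 there is $T\le\tau$ with $\Theta(T)=\pi$, and $\Delta:=\pi-\alpha(T)\le2(\tau-T)$.

*Proof.* By (F), $\Theta(\tau)+\alpha(\tau)\ge2\pi$, so $T$ exists. It suffices to show that $(\Theta+\alpha)'\le2$ a.e.

Let $P$ be the projection onto $\gamma^\perp$. Then $\gamma'=P\mathbf e/r+w$, where $|w|\le|\dot x-\mathbf e|/r\le1$. If $P\mathbf e=0$, then $|\alpha'|\le\Theta'\le1$. Otherwise $\alpha'=\langle\gamma',u\rangle$ with $u=-P\mathbf e/|P\mathbf e|$. The function $v\mapsto|v|+\langle v,u\rangle$ is subadditive and vanishes at $P\mathbf e/r$. Hence $(\Theta+\alpha)'\le2|w|\le2$. ∎

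From now on $T$ denotes this time. The next lemma confines it to a short interval.

**Lemma 4.** Under Assumption 1, $T>4.58$ and $r(T)>0.93$.

*Proof.* Write $y'=e^{\ell+i\vartheta}$ with $\ell(0)=\vartheta(0)=0$. By (8), $\ell'^2+\vartheta'^2\le1$. Since $\operatorname{Im}(y'e^{-i\Theta})=r\omega\ge0$, continuity gives $\vartheta-\Theta\in[0,\pi]$. Let $t_1\le T$ be the first time at which $\vartheta=\pi$, and put $Y=e^{-\ell(t_1)}\operatorname{Im}y(t_1)$.

*Before $t_1$.* Let $M$ be the running maximum of $\vartheta$, and let $A=1-\cos M$. Then $A'\le\sin\vartheta$ and $M'^2+\ell'^2\le1$ a.e. Jensen's inequality for the probability measure $dA/2$ gives
$$Y\ge\int_0^{t_1}e^{\ell-\ell(t_1)}\,dA\ge2\exp\Big(-\frac12\int_0^{t_1}A\ell'\,dt\Big).$$
For $\mu=0.275$, Cauchy–Schwarz gives $\sqrt{1-\mu^2A^2}\,M'+\mu A\ell'\le1$. We integrate this, using $\sqrt{1-u}\ge1-u/2-0.15u^2$ on $[0,0.3025]$. The means of $(1-\cos M)^2$ and $(1-\cos M)^4$ over $[0,\pi]$ are $3/2$ and $35/8$, so
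$$t_1\ge2.9516+0.55\log(2/Y).\tag{9}$$

*After $t_1$.* Let $s=T-t_1$. Since $\operatorname{Im}y(T)=0$, we have $Y=\int_0^s\operatorname{Im}e^{w(u)}du$, where $w(u)$ is the increment of $\ell+i\vartheta$ over $[t_1,t_1+u]$. Write $w=w_1+iw_2$. Since $|w|\le u$, we have $|w_2|\le ue^{-w_1^2/(2u^2)}$ and $w_1\le\sqrt2u-|w_2|$. These give, respectively,
$$\operatorname{Im}e^w\le ue^{u^2/2},\qquad \operatorname{Im}e^w\le2^{-1/2}e^{\sqrt2u-\pi/4}.$$

If $s\le0.6$, the first bound gives $Y\le0.55s^2$, and (9) gives $T>4.8$. If $s>0.6$, we use the first bound up to $u=0.6$ and the second afterwards. This gives $Y\le0.228e^{\sqrt2s}-0.335$, and so
$$T\ge2.9516+0.55\log\frac2Y+0.707\log\frac{Y+0.335}{0.228}.$$
The right side is smallest at $Y=0.55\cdot0.335/0.157$, where it exceeds $4.5807$.

*The radius.* The curve $\dot x/|\dot x|$ has speed at most $1$. By Assumption 1, it has $0$ in its convex hull on $[0,\tau]$. By (F), $\angle(\mathbf e,\dot x(\tau))\ge2\pi-\tau$, so $\angle(\mathbf e,\dot x(T))\ge2\pi-2\tau+T>1.198$. Hence $r(T)\ge|\dot x(T)-\mathbf e|\ge\sin1.198>0.93$. ∎

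The number $\Delta$ measures how far the trajectory is from turning in one direction within a plane. Such deviations make the integral $E$ of Lemma 2 large. Put $\varrho=r(T)/\eta(T)$ and $D=2\sin(\Delta/2)$.

**Lemma 5.** Let Assumption 1 hold, and suppose that $B\ge B_1\ge0$ on $(0,T]$.

(i) We have $E\ge B_1\varrho D^2$.

(ii) Suppose also that $B\ge B_1+j$ on $[t_2,T]$, where $j>0$ and $z(T)-z(t_2)=\varkappa\varrho$ with $0<\varkappa\le1$. Then
$$E\ge\Big(B_1+\frac{\varkappa jB_1}{B_1+j}\Big)\varrho D^2.$$

*Proof.* Let $\tilde\psi=y/\eta$ and $\sigma=|\psi|(\cos\alpha-\cos\Theta)$. Since $|\tilde\psi_z|=|\psi_z|$,
$$|\psi_z+\mathbf e|^2=|\tilde\psi_z+1|^2+2\sigma_z.$$
Moreover, $\sigma(t)=O(t)$ as $t\to0$, and $2\sigma(T)=\varrho D^2$. This proves (i).

For (ii), let $u$ be the integral of $(\tilde\psi_z+1)\,dz$ over $t_2\le t\le T$. As $\tilde\psi(T)=-\varrho$, we have $\tilde\psi(t_2)=-(1-\varkappa)\varrho-u$. With $\Delta_2=\Theta(t_2)-\alpha(t_2)\in[0,\Delta]$,
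$$\sigma(t_2)=\operatorname{Re}\big((e^{-i\Delta_2}-1)\tilde\psi(t_2)\big)\le\tfrac12(1-\varkappa)\varrho D^2+D|u|.$$
Splitting the integral at $t_2$ and applying Cauchy–Schwarz,
$$E\ge(B_1+j)\Big(\varrho D^2+\frac{|u|^2}{\varkappa\varrho}\Big)-2j\sigma(t_2).$$
Insert the bound on $\sigma(t_2)$ and minimize over $|u|$. ∎

### D. Estimates on the spirals

It remains to bound the explicit functions $\Psi$ and $B$. Monotonicity and convexity reduce this to the values in Table I. Each is a single evaluation of a formula of Section III-A, accurate to $10^{-4}$.

**Table I.** Values of the spiral functions.

| $a$ | .12 | .20 | .30 | .35 | .38 | .41 | .46 | .56 |
|---|---|---|---|---|---|---|---|---|
| $\Psi(a,4.58)$ | .5246 | .3674 | .2548 | .2325 | .2295 | .2340 | .2580 | .3675 |
| $h(4.58)$ | | 1.1689 | 1.1602 | 1.1511 | 1.1445 | 1.1371 | 1.1235 | |
| $H(4.58)$ | | 4.5105 | 4.1337 | 3.9703 | 3.8788 | 3.7918 | 3.6558 | 3.4126 |
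| $N(\tau_*)$ | −.3172 | .0395 | .4138 | .5778 | .6701 | .7582 | .8966 | |

**Table II.** Bounds used in Lemma 6.

| Row | $a$ | $\Psi_0$ | $\beta$ | $c_0$ | $j$ | $\varkappa$ |
|---|---|---|---|---|---|---|
| 1 | [.05, .12] | .524 | 0 | 3.57 | | |
| 2 | [.12, .20] | .367 | .52 | 3.57 | | |
| 3 | [.20, .30] | .254 | .77 | 3.53 | | |
| 4 | [.30, .35] | .232 | .81 | 3.42 | .41 | 4/5 |
| 5 | [.35, .38] | .224 | .818 | 3.36 | .57 | 4/5 |
| 6 | [.38, .41] | .224 | .818 | 3.31 | .66 | 4/5 |
| 7 | [.41, .46] | .233 | .805 | 3.21 | .75 | 4/5 |
| 8 | [.46, .56] | .257 | .76 | 3.03 | .89 | 2/3 |
| 9 | [.56, 1) | .367 | .502 | 2.30 | | |

**Lemma 6.** Let $4.58\le T<\tau_*$ and $a\in[0.05,1)$, and take $\beta$ from Table II. Then
$$\Psi(a,T)>2(\tau_*-T)\sqrt{1-\beta}.\tag{10}$$
Moreover, for $\varrho=|X(T)|/\eta(T)$, the weight $B$ satisfies the hypotheses of part (i) or (ii) of Lemma 5, with a resulting coefficient of $\varrho D^2$ at least $\beta T$.

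*Proof. The angle.* By convexity in $\theta$ and Table I, $\Psi(a,4.58)$ is decreasing for $a\le.35$ and increasing for $a\ge.41$. The values $a=.35,.38,.41$ correspond to $\theta=1.2132,\,1.1810,\,1.1483$. Extending the two chords between these points gives $\Psi(a,4.58)\ge.224$ on $[.35,.41]$. Hence $\Psi(a,4.58)\ge\Psi_0$ in every row.

By concavity in $\log t$ and $\Psi(a,\tau_*)\ge0$,
$$\Psi(a,T)\ge\Psi_0\frac{\log(\tau_*/T)}{\log(\tau_*/4.58)}\ge\Psi_0\frac{\tau_*-T}{0.2592}.$$
Every row satisfies $1-\beta\le(\Psi_0/0.519)^2$, which proves (10).

*Dependence on $t$.* Let $t_0=\pi/b$, and recall that $\rho'=1-\rho h'/h$. On $(0,t_0]$ we have $h'\ge0$, so $N>0$, $B\ge c$ and $\rho'\le1$. On $[t_0,\tau_*]$ we have $h'\le0$ and $\rho'\ge1$. If $a\ge.12$, then $b\tau_*+\theta<2\pi$, so $h\ge1$ and $N$ decreases on $[t_0,\tau_*]$.

*Dependence on $a$.* Differentiating the Laplace transform $1/(s(s^2+2as+1))$ of $h$ gives
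$$\partial_ah=-e^{-at}(\sin bt-bt\cos bt)/b^3.$$
For $a\ge.2$ we have $4.58b<q_*$, so $h(4.58)$ decreases with $a$.

For $t\le\tau_*$, the function $\sin bs-bs\cos bs$ changes sign at most once on $(0,t)$, from positive to negative. Its integral $(2-2\cos bt-bt\sin bt)/b$ is positive, and it stays positive with the decreasing weight $e^{-as}$. So $H$ decreases and $N$ increases with $a$.

Consequently, for $a\ge a_1\ge.12$, the function $N$ is bounded below on $[t_0,\tau_*]$ by the entry $N(\tau_*)$ of Table I at $a_1$.

*The constant $c$.* We claim that $c\ge c_0+T-4.58$. In rows 1–8, $t_0<4.58$, so it suffices to show $\rho(4.58)\ge c_0$.

- In rows 3–8, on $[a_1,a_2]$, divide the entry $H$ at $a_2$ by the entry $h$ at $a_1$.
- In rows 1–2, at $t=4.58$, we have $H\ge4.51$ and $h-1=-e^{-at}(\cos bt+\frac ab\sin bt)\le.8\cdot.224+1/(4.58\,e\,b)<.262$.
- In row 9, $T-c\le t_0-\rho(t_0)=2a+t_0/(1+e^{at_0})\le2a+.28/a\le2.28$.

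*Rows 3 and 9.* Here $N>0$, so $B\ge c\ge\beta T$.

*Rows 1 and 2.* Where $N\ge0$ we have $B\ge c$. Where $N<0$ we have $t>t_0$ and $\rho'=1+\rho(2a+|N|/h)$, so
$$B\ge c-|N|-c|N|(2a+|N|/h).$$
In row 2, $|N|\le.32$ and $h\ge1$, giving $B\ge.769c-.32\ge.52T$.

In row 1, $bt+\theta\le2\pi+.12$ gives $h\ge.87$. Also, $N$ is at least its minimum on $[t_0,\tau_*]$ for $a=.05$. That minimum occurs at $bt+\theta=2\pi$ and equals $2a-e^{-at}>-.69$. Thus $B\ge.28c-.69>0$.

*Rows 4–8.* Take $B_1=c_0+T-4.58$. Then $B\ge B_1$ everywhere, and $B\ge c+N\ge B_1+j$ on $[t_0,T]$. We have $z(t_0)=0$, and by (3),
$$z(T)/\varrho=\cos\Psi-(a/b)\sin\Psi,\qquad\Psi=\Psi(a,T).$$
Lemma 1 and Table I give $\Psi\le.26$ in rows 4–7 and $\Psi\le.368$ in row 8. So $z(T)/\varrho\ge\varkappa$, and a suitable $t_2\ge t_0$ exists. Each of these rows satisfies $c_0+\varkappa jc_0/(c_0+j)\ge4.58\beta$. The coefficient in Lemma 5(ii) is therefore at least $4.58\beta+T-4.58\ge\beta T$. ∎

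### E. The convex-hull bound

We can now combine these estimates.

**Theorem 1.** If $L\tau<\tau_*$ and $x_0\in\operatorname{conv}\{\phi(t,x_0):0<t\le\tau\}$, then $f(x_0)=0$.

*Proof.* Suppose that $f(x_0)\ne0$. After a translation and a rescaling of time and space, Assumption 1 holds. Take $T$ and $\Delta$ from Lemma 3, and put $r=r(T)$. Then $T>4.58$, $r>0.93$, and
$$\Delta<2(\tau_*-T)<0.505.\tag{11}$$

We first show that $r>|X(T)|$ for $a=.05$. For this $a$ we have $B\ge0$, so (4) gives $G(r)\ge0$, where
$$G(s)=K(|X|^2-s^2)-2T(s\cos\Delta+\xi).$$
Since $aT\in[.229,.242]$ and $bT\in[4.574,4.827]$, we have $\eta'\le-1.24$, $\eta\ge.78$ and $|\xi|\le1.33$ at $T$. In particular $K<0$, so $G$ is convex.

By (10) and (11), $\Psi>\Delta$, so $G(|X|)=2T|X|(\cos\Psi-\cos\Delta)<0$. Also $|X|^2-.85^2\ge|X|^2-\eta=W$, so
$$G(.85)\le T\eta'-\eta+2T(1.33-.85\cdot.875)<0.$$
Thus $G<0$ on $[.85,|X|]$, and $r>|X|$ as claimed.

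On the other hand, Grönwall's inequality and $L<1$ give $r<e^T-1$, which is the limit of $|X(T)|$ as $a\to1$. We may therefore choose $a\in(.05,1)$ with $|X(T)|=r$. For this $a$, inequality (4) and Lemmas 5 and 6 give
$$\beta TrD^2\le\eta E\le2Tr(\cos\Psi-\cos\Delta)=Tr\big(D^2-4\sin^2(\Psi/2)\big).$$
Hence
$$\sin(\Psi/2)\le\sqrt{1-\beta}\,\sin(\Delta/2)\le\sin\big(\sqrt{1-\beta}\,\Delta/2\big).$$
So $\Psi\le\sqrt{1-\beta}\,\Delta$, which contradicts (10) and (11). ∎

The constant is optimal. For $a=a_*$ and $\tau>\tau_*$, the argument of $X$ sweeps an interval longer than $\pi$, so two points of $X((0,\tau])$ lie on opposite rays from $X(0)=0$.

## IV. Equilibria in Recurrent Sets

Return times may be discontinuous, so there is no return map to which Brouwer's theorem applies. Taking the convex hull of the return points removes this obstacle, and Theorem 1 identifies the resulting fixed point.

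**Theorem 2.** Let $\mathcal R\subset\mathbb R^d$ be nonempty, compact, convex and $\tau$-recurrent. If $L\tau<\tau_*$, then $\mathcal R$ contains an equilibrium.

*Proof.* Choose $s>0$ with $L(\tau+s)<\tau_*$. For $x\in\mathcal R$, define
$$\Phi(x)=\operatorname{conv}\big(\mathcal R\cap\{\phi(t,x):s\le t\le s+\tau\}\big)\subset\mathcal R.$$
These sets are convex, and nonempty by recurrence. The graph of $\Phi$ is closed, by Carathéodory's theorem and the continuity of $\phi$. Kakutani's theorem [13] gives a point $x\in\Phi(x)$, and $f(x)=0$ by Theorem 1. ∎

The same threshold preserves the index count that holds for invariant sets. The first homotopy below is the classical one for the translation operator [14].

**Theorem 3.** In Theorem 2, suppose also that $\mathcal R$ has nonempty interior and that $f\ne0$ on $\partial\mathcal R$. Then $\deg(-f,\operatorname{int}\mathcal R,0)=1$.

*Proof.* Take $s$ as above, and let $C(x)=\operatorname{conv}\{\phi(t,x):s\le t\le s+\tau\}$. By Theorem 1 and compactness, $\operatorname{dist}(x,C(x))\ge\delta$ on $\partial\mathcal R$ for some $\delta>0$.

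By recurrence and continuity, there are times $t_i\in[s,s+\tau]$ and a finite partition of unity $\{\chi_i\}$ on $\partial\mathcal R$ such that $\operatorname{dist}(\phi(t_i,x),\mathcal R)<\delta$ whenever $\chi_i(x)>0$. The continuous map $F=\sum_i\chi_i\,\phi(t_i,\cdot)$ satisfies $F(x)\in C(x)$ and $\operatorname{dist}(F(x),\mathcal R)<\delta$.

Let $\Pi$ be the nearest-point projection onto $\mathcal R$, and fix $x_0\in\operatorname{int}\mathcal R$. On $\partial\mathcal R$ we have the homotopies
$$f\ \simeq\ \phi(s,\cdot)-\mathrm{id}\ \simeq\ F-\mathrm{id}\ \simeq\ \Pi F-\mathrm{id}\ \simeq\ x_0-\mathrm{id}.$$
The first passes through $(\phi(t,x)-x)/t$, and the others are linear, up to a positive factor. The first two avoid zero by Theorem 1. The third avoids zero because $|\Pi F-F|<\delta\le|F-\mathrm{id}|$. The last avoids zero because $(1-t)\Pi F+tx_0\in\operatorname{int}\mathcal R$ for $t>0$. ∎

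These results apply to the balls and polytopes used in [1].

**Corollary 1.** A nonempty closed ball or polytope that is $k$-recurrent with $Lk\tau_s<\tau_*$ contains an equilibrium. If $f$ is $C^1$ and all equilibria in the set are interior and nondegenerate, then the signs of $\det(-Df)$ at these equilibria sum to $1$. In particular, their number is odd.

*Proof.* The set is $k\tau_s$-recurrent, so Theorems 2 and 3 apply. ∎

## V. Examples

We finally show that Theorem 2 fails above the threshold. The example uses the extremal spiral near the origin and the corresponding contracting spiral far from it.

**Theorem 4.** Let $d\ge2$ and $L\tau>\tau_*$. There is a smooth $L$-Lipschitz vector field on $\mathbb R^d$ with a $\tau$-recurrent closed Euclidean ball that contains no equilibrium.

*Proof.* By rescaling time, it suffices to construct a $(1+\delta)$-Lipschitz example for any given $\tau>\tau_*$ and $\delta>0$. Let $a=a_*$. Choose a smooth, odd, nonincreasing function $g$ with $|g'|\le\delta$ and $g(u)=-a$ for all $u$ beyond some $u_0>0$. On $\mathbb C\times\mathbb R^{d-2}$ consider
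$$\dot\zeta=\big(g(\log|\zeta|)+ib\big)\zeta,\qquad\dot w=-aw.$$
The field is linear near $\zeta=0$, hence smooth. Its Jacobian has norm at most $1+\delta$, and its only equilibrium is the origin.

For $C>1$, the ball
$$\mathcal R=\{|\zeta|^2+|w|^2+1\le2C\operatorname{Re}\zeta\}$$
does not contain the origin. With $\zeta=e^{u+i\chi}$ and $V=\cosh u+\frac12|w|^2e^{-u}$, it is the set $\{V\le C\cos\chi\}$.

Along trajectories, $\dot\chi=b$, $\dot u=g(u)$, and
$$\dot V=g\sinh u-\tfrac12(2a+g)|w|^2e^{-u}\le-aV+a\cosh u_0.$$
Thus $V(t)\le e^{-at}V(0)+\cosh u_0$. For a trajectory starting in $\mathcal R$ at angle $\chi_0$, it follows that
$$C\cos\chi(t)-V(t)\ge Ce^{-at}\operatorname{Re}\big(e^{i\chi_0}\lambda X(t)\big)-\cosh u_0.$$

By Lemma 1, $\arg X$ sweeps an interval longer than $\pi$ on $(0,\tau)$. So $\max_{t\in[0,\tau]}e^{-at}\operatorname{Re}(e^{i\chi_0}\lambda X(t))$ is positive for every $\chi_0$. By compactness it is bounded below by some $\mu>0$. If $C>\cosh(u_0)/\mu$, every point of $\mathcal R$ visits $\operatorname{int}\mathcal R$ at some time in $(0,\tau)$. Hence $\mathcal R$ is $\tau$-recurrent. ∎

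**Remark 2.** The returns are to the interior, so the example is robust. By compactness, all polytopes sufficiently close to $\mathcal R$ are $\tau$-recurrent. They and $\mathcal R$ are also $\lfloor\tau/\tau_s\rfloor$-recurrent for small $\tau_s$. The constant in Corollary 1 is therefore optimal.

**Remark 3.** For $d\ge3$, a convex recurrent set above the threshold does not guarantee an equilibrium anywhere. Take the planar example, with disc $\mathcal R$. Its forward orbit lies in an annulus around the origin. Let $\varsigma$ be a smooth compactly supported function that vanishes on this annulus and has $\varsigma(0)=2$. Add the equations $\dot w_i=\delta'(\varsigma(\zeta)-\tanh w_i)$ for $i=1,\dots,d-2$. The resulting field has no zeros, and $\mathcal R\times[-1,1]^{d-2}$ is $\tau$-recurrent. The Lipschitz constant increases by only $O(\delta')$.

## VI. Conclusions and Future Work

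We studied when a convex recurrent set must contain an equilibrium. The threshold is $L\tau=\tau_*\approx4.832$ in every dimension $d\ge2$. It lies strictly below Yorke's constant $2\pi$, so recurrence can cease to locate equilibria before any orbit has had time to close. We have not decided the borderline case $L\tau=\tau_*$. Other open directions are the thresholds for non-Euclidean norms and for coarse sampling with a fixed number of steps $k$.
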